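# k-Shortlist: proof selection in almost polynomial time for repetition-free ProbLog programs with probabilities bounded away from one

Claude

*Autonomous unpublished manuscript*

**Abstract** The k-optimal algorithm approximates the probability of a ProbLog query using $k$ proofs that together come within a factor $1-1/e$ of the best $k$. Its search for these proofs can take exponential time, even for a path query. We determine how much time such a guarantee requires. We consider ground, acyclic, negation-free programs of size $n$ in which every minimal proof can be derived without using a probabilistic fact twice. This class includes path queries in arbitrary probabilistic networks. When the probabilities are bounded away from one and $\varepsilon>0$ is fixed, a randomized algorithm computes, in time $n^{O(1)}k^{O(\log\log k)}$, a list containing $k$ proofs that come within a factor $1-\varepsilon$ of the best $k$. Greedy selection from the list gives the factor $1-1/e-\varepsilon$. The exponent has the right order: under the randomized exponential time hypothesis, no constant factor can be achieved on this class in time $N^{o(\log\log N)}$, where $N=n+k$, even if all probabilities are $1/2$. If probabilities may approach one, achieving any constant factor is NP-hard.

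**Keywords** Probabilistic logic programming · Approximate inference · Proof selection · Exponential time hypothesis

## 1 Introduction

A ProbLog program (De Raedt et al. 2007) combines logical rules with independent probabilistic facts. A query succeeds when all facts of at least one of its proofs are true. There are usually too many proofs to handle, so inference is often based on only $k$ of them.

The *k-best* strategy keeps the $k$ most probable proofs (Kimmig et al. 2011). A version of it is also used in neurosymbolic learning (Huang et al. 2021). These proofs may be near copies of each other. Renkens et al. (2012) therefore asked for the $k$ proofs whose *disjunction* is most probable. They showed that this problem is NP-hard, and that their greedy algorithm, *k-optimal*, reaches a fraction $1-1/e$ of the optimum $p^*$.

This guarantee leaves the cost of the search open. The reason for selecting proofs is that we cannot list them all, yet each greedy step maximizes over all of them. k-Optimal does this by branch and bound. Later work uses weighted MAX-SAT (Renkens et al. 2014, 2015), and Hintsanen et al. (2010) sample candidate paths heuristically for a related network problem. To our knowledge, none of these methods is known to combine a constant approximation factor with a running time close to polynomial in the size of the program.

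We answer this question for *repetition-free* programs. These are ground, acyclic, negation-free programs on which dynamic programming finds a single most probable proof. Let $n$ be the size of the program and $N=n+k$. We prove three results about this class.

- If probabilities may approach one, it is NP-hard to reach any constant fraction of $p^*$ (Theorem 1).
- Under the randomized exponential time hypothesis, no constant fraction can be reached in time $N^{o(\log\log N)}$, even when all probabilities are $1/2$ (Theorem 2).
- If probabilities are bounded away from one, a new randomized algorithm, *k-shortlist*, reduces the program to an explicit list of proofs and loses only a factor $1-\varepsilon$. For fixed $\varepsilon$ it takes time $n^{O(1)}k^{O(\log\log k)}$, and greedy selection from the list reaches $(1-1/e-\varepsilon)p^*$ (Theorem 3).

The last two results match. The algorithm needs no bound on the length of proofs and no lower bound on $p^*$, and it is polynomial for $k\le n^{O(1/\log\log n)}$. It covers path queries in ordinary probabilistic networks. The two lower bounds use path queries in networks where several links may depend on the same fact.

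The closest algorithmic work concerns diverse solutions. Funayama et al. (2024) and Kumabe (2024) find $k$ solutions at pairwise Hamming distance at least $d$ by algorithms that are fixed-parameter tractable in $k+d$. We borrow their principle that a family of solutions either has many distant members or lies in a few small balls. Our objective is different, and we need an almost polynomial dependence on $k$. Searching inside a random subset is the idea of random separation (Cai et al. 2006). Lemma 3 is in the spirit of the stability arguments of Lovett et al. (2020).

Section 2 fixes the setting. Section 3 describes k-shortlist, Sect. 4 proves the three theorems, and Sect. 5 discusses what remains open.

## 2 Background

### 2.1 ProbLog

A program consists of a finite set $F$ of ground probabilistic facts $p_f::f$, with rational $0<p_f<1$, and an acyclic set of ground rules without negation. Atoms outside $F$ are called *derived*. The query $q$ and all rule heads are derived atoms. Facts that are certain are written as rules with an empty body. By splitting rules we may assume that bodies have at most two atoms. The length of the program's encoding is $n$.

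A random *world* $W\subseteq F$ contains each $f$ independently with probability $p_f$. A *proof* of an atom is a set $X\subseteq F$ that, together with the rules, entails it. We allow proofs that are not minimal, since they can be shrunk in polynomial time and shrinking never hurts. Write
$$p(X)=\prod_{f\in X}p_f,\qquad w(X)=-\ln p(X).$$
For a family $A$ of subsets of $F$ and a set $S\subseteq F$, define
$$\mathrm P(A)=\Pr[W\text{ contains a member of }A],$$
$$g_A(S)=\Pr[W\cup S\text{ contains no member of }A].$$
The value $g_A(S)$ cannot increase when $A$ or $S$ grows. It can be estimated to any additive accuracy by sampling worlds. The *added probability* of $X$ is
$$\Delta_A(X)=\mathrm P(A\cup\{X\})-\mathrm P(A)=p(X)\,g_A(X). \tag{1}$$

### 2.2 Finding one proof

A derivation tree is *repetition-free* if no probabilistic fact labels two of its leaves. Its *support* is the set of probabilistic facts at its leaves.

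**Definition 1** A program is *repetition-free* for $q$ if every minimal proof of $q$ is the support of a repetition-free derivation of $q$.

Viewed as circuits, these are the read-1 circuits of Jukna (2022), who shows that they have the same power as $(\min,+)$ dynamic programs for 0/1 minimization problems.

*Example 1* Take a probabilistic network, directed or undirected and possibly cyclic, with target $t$. For $i$ up to the number of nodes, use the facts $\mathtt{path}_i(t)$ and the rules
$$\mathtt{path}_i(x)\ \texttt{:-}\ \mathtt{edge}(x,y),\ \mathtt{path}_{i-1}(y).$$
Minimal proofs come from simple paths, so this program is repetition-free.

*Example 2* A *labelled network* is an acyclic directed graph with a source and a target, in which each link carries a probabilistic fact and no path carries a fact twice. A link from $x$ to $y$ carrying $f$ gives the rule $\mathtt{path}(x)\ \texttt{:-}\ f,\mathtt{path}(y)$. The atom of the target is certain, and the atom of the source is the query. This program is also repetition-free.

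The procedure $\mathrm{Best}(a,S)$ searches for a proof of $a$ inside $S\subseteq F$. It stores $\{f\}$ for each $f\in S$ and visits the derived atoms bottom-up. For each rule whose body atoms all have a stored proof, it forms the union of these proofs. The head stores the most probable such union. The procedure returns the set stored for $a$, if there is one.

**Lemma 1** *If $T\subseteq S$ is the support of a repetition-free derivation of $a$, then $\mathrm{Best}(a,S)$ returns a proof $X\subseteq S$ of $a$ with $p(X)\ge p(T)$.*

*Proof* Use induction on the derivation. We have $p(X_1\cup X_2)\ge p(X_1)p(X_2)$ for all sets, with equality for the disjoint supports of two sibling subtrees. □

### 2.3 k-Optimal

k-Optimal starts with $A=\emptyset$ and adds, $k$ times, a proof that maximizes (1). In the variant that Renkens et al. (2012) recommend, a partial proof is pruned when its probability does not exceed the best added probability found so far.

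*Example 3* A chain of $h$ pairs of parallel edges, all of probability $1/2$, has $2^h$ minimal proofs of probability $2^{-h}$. In the second iteration every added probability is below $2^{-h}$. Nothing is pruned, and all $2^h$ proofs are visited.

## 3 k-Shortlist

### 3.1 Intuition

We study the following problem.

**Given:** a program that is repetition-free for a query $q$, and an integer $k\ge1$.

**Find:** a family $A$ of at most $k$ proofs of $q$ that maximizes $\mathrm P(A)$.

We denote the maximum by $p^*$. In this section $q$ has a proof, and $p_f\le1-\gamma$ for all $f\in F$, where $\gamma>0$. Every fact then has weight $w(\{f\})\ge\gamma$.

Suppose that we want to match an unknown proof $T$. By (1) and Lemma 1, it suffices to find a set $S\supseteq T$ for which $g_A(S)$ is almost $g_A(T)$, and to call $\mathrm{Best}$ on $S$.

Suppose also that we know an *anchor* $C$ that differs from $T$ in $O(\log k)$ facts. Guessing the difference costs $n^{O(\log k)}$. We avoid this cost in two ways. To obtain the missing facts $T\setminus C$, we add a sparse random set, which barely changes $g_A$. To remove the surplus facts $C\setminus T$, we show that nearly all of those that matter can be read off from a few proofs found earlier.

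Anchors are obtained bottom-up. For each atom we collect a bounded pool of proofs that overlap little. Either this pool contains a proof close to the relevant part of $T$, or it is so rich that one of its members can replace that part.

### 3.2 Implementation

Fix $0<\varepsilon\le1/10$ and put
$$L=\lceil k/\varepsilon\rceil,\quad \Lambda=\ln L,\quad r=\lceil20\Lambda/\gamma\rceil,\quad s=\Big\lceil\frac8\gamma\ln\frac4\varepsilon\Big\rceil,\quad t=\Big\lceil\frac2\gamma\ln r\Big\rceil,$$
$$m=\lceil64\Lambda/\varepsilon\rceil,\quad \delta=\frac1{2rm},\quad \rho=\frac{\delta^r}{2L^{14}},\quad H=\Big\lceil\frac{10(n+1)L}\rho\Big\rceil .$$
Note that $L\ge10$ and $\varepsilon\ge1/L$, and that a set of weight at most $20\Lambda$ has at most $r$ elements.

A *sprinkle* is a random set $B$ that contains each fact $f$ independently with probability $\delta p_f$. A set $X$ is *near* $C$ if $|C\setminus X|\le r$. Let $\mathcal Z(C,A)$ consist of all $Z\subseteq C$ with $|Z|\le r$ that can be covered by

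- at most $t$ sets $C\setminus X$, with $X\in A$ near $C$, and
- at most $s+1$ further facts.

For $|A|\le L^2$, these sets can be listed by going through at most
$$(L^2+1)^t\,(tr+1)^r\,(n+1)^{s+1} \tag{2}$$
choices. The procedure $\mathrm{Search}(a,C,A)$ makes $H$ calls $\mathrm{Best}(a,(C\setminus Z)\cup B)$ for every $Z\in\mathcal Z(C,A)$, each with a fresh sprinkle $B$. It returns all proofs found.

For a derived atom $a$, let $Y_a$ be the result of $\mathrm{Best}(q,F)$ after $a$ has been added to the program as a certain fact. For every proof $X$ of $a$, the set $X\cup Y_a$ is a proof of $q$ in the original program.

**Algorithm 1** k-Shortlist

1. Set $A_f=\{\{f\}\}$ for each $f\in F$.
2. For each derived atom $a$, in bottom-up order:
   - Form the anchors of $a$. An anchor is obtained by choosing a rule for $a$ and one member of $A_b$ for each body atom $b$, and taking the union. An empty body gives the anchor $\emptyset$.
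   - Set $A_a=\emptyset$ and repeat the following round at most $L^2$ times. Run $\mathrm{Search}(a,C,A_a)$ for all anchors $C$. For each proof $X$ found, estimate $g_{A_a}(X)$ within $\varepsilon$. Among the proofs with estimate at least $1-3\varepsilon$, add a most probable one to $A_a$. If there is none, go to the next atom.
3. Return the list $\mathcal L$ consisting of $\mathrm{Best}(q,F)$, all sets $X\cup Y_a$ with $a$ derived and $X\in A_a$, and the results of $\mathrm{Search}(q,C,A_q)$ for all $C\in A_q$.

## 4 Analysis

We first prove the two lower bounds, and then show that k-shortlist meets the second. The notation introduced in each reduction is local to it.

### 4.1 Probabilities close to one

A *label cover* instance consists of a graph with edge set $E$, a label set $\Sigma$, and a map $\pi_{e,x}:\Sigma\to\Sigma$ for each edge $e$ and endpoint $x$. A labelling $\lambda$ of the vertices satisfies $e=xx'$ if $\pi_{e,x}(\lambda(x))=\pi_{e,x'}(\lambda(x'))$. For every $\eta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most $\eta|E|$ can (Arora et al. 1998; Raz 1998). We may assume that there are no isolated vertices and, by taking disjoint copies, that $\eta|E|\ge1$.

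**Theorem 1** *Let $c>0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $n+k$ finds at most $k$ proofs of probability at least $c\,p^*$ in all labelled networks with unrestricted fact probabilities.*

*Proof* Take a label cover instance with $2\eta<c$. A *port* is a triple $(e,x,\sigma)$ with $x$ an endpoint of $e$ and $\sigma\in\Sigma$. Its *partner* is $(e,x',\sigma)$, where $x'$ is the other endpoint. There are $J=2|E||\Sigma|$ ports. Let $D$ be the least multiple of four with $2^{D/4}\ge5J^3$. Put $\zeta=2^{-D/4}$ and $k=4^D$.

Give each port $o$ a word $c_o\in\{0,1\}^D$ so that partners have complementary words and all other pairs have Hamming distance at most $3D/4$. To do so, greedily choose one word for each pair of partners, at distance between $D/4$ and $3D/4$ from the earlier choices. By Hoeffding's inequality each earlier choice excludes at most a fraction $2e^{-D/8}$ of the words, and $Je^{-D/8}<1$.

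A *key* $\kappa$ is a binary matrix with rows $0,1$ and $D$ columns, so there are $k$ keys. The *view* $\kappa_o\in\{0,1\}^D$ takes from column $i$ the entry in row $c_o(i)$. The views of two partners determine the key. The views of any other two ports involve at most $7D/4$ entries.

There is a fact $(o,y)$ for each port $o$ and each $y\in\{0,1\}^D$, with probability $1/(1+\zeta)$. For a key $\kappa$ and a labelling $\lambda$, let
$$O(\kappa,\lambda)=\{(o,\kappa_o): o=(e,x,\pi_{e,x}(\lambda(x))),\ e\in E,\ x\in e\}.$$
This set has $2|E|$ elements. It contains exactly one pair of facts with partner ports for each satisfied edge.

The minimal proofs will be the sets $F\setminus O(\kappa,\lambda)$. To realize them, create one branch from source to target for each key. The branch has one segment for each vertex $x$, and the segment has one parallel chain for each label. The chain carries all facts of the ports of $x$, except those that this key and label omit. This is a labelled network of polynomial size.

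A world whose set of false facts is $Y$ has probability $(1+\zeta)^{-|F|}\zeta^{|Y|}$. It contains the proof $F\setminus O$ exactly when $Y\subseteq O$. Measure probabilities in units of $(1+\zeta)^{-|F|}k\zeta^2$. For any $k$ minimal proofs, the covered sets $Y$ other than partner pairs contribute as follows.

- The empty set contributes $2^{-3D/2}\le\zeta$.
- Singletons contribute at most $J2^D/(k\zeta)\le J\zeta$.
- Non-partner pairs contribute at most $J^22^{7D/4}/k=J^2\zeta$.
- Larger sets contribute at most $\zeta^{-2}\sum_{j\ge3}(J\zeta)^j\le2J^3\zeta$.

Together this is at most one unit. Each covered partner pair contributes $1/k$.

If $\lambda$ satisfies all edges, use it with all $k$ keys. The resulting $k|E|$ partner pairs are distinct, so $p^*\ge|E|$ units. An output of probability at least $cp^*$ then exceeds $\eta|E|+1$ units. After shrinking to minimal proofs, one of its proofs must omit more than $\eta|E|$ partner pairs. This is easy to check, and it is impossible when at most $\eta|E|$ edges can be satisfied. □

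### 4.2 Probabilities equal to one half

We use the randomized exponential time hypothesis in the form given by the sparsification lemma (Impagliazzo et al. 2001): for some $c_0>0$, no bounded-error algorithm decides 3-SAT formulas with $\nu$ literal occurrences in time $O(2^{c_0\nu})$. We write $\log$ for the binary logarithm.

**Theorem 2** *Assume the randomized exponential time hypothesis, and let $N=n+k$. There is a $c>0$ for which no randomized algorithm running in time $O(N^{c\log\log N})$ finds, with probability at least $2/3$, at most $k$ proofs of probability at least $e^{-\sqrt{\ln N}}p^*$. This holds for labelled networks in which all probabilities are $1/2$.*

In the reduction, a proof spells two binary strings. If the formula is satisfiable, there are many proofs whose two strings look independent. Otherwise the strings are slightly anticorrelated in every proof, and this forces the proofs to overlap.

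*Proof* Take a formula with $\nu$ literal occurrences, where $\nu$ is large. Put
$$b=\lfloor(\log\nu)/100\rfloor,\qquad R=2^b,\qquad d=\lceil\nu^{0.9}\rceil .$$
Let $G$ be a binary matrix with $\nu$ columns and $O(d\log\nu)$ rows in which any $d$ columns are linearly independent over $\mathbb F_2$. A parity-check matrix of a BCH code has this property and can be constructed in polynomial time (MacWilliams and Sloane 1977).

*The facts.* Split the variables into $b$ groups of at most $\nu/b+1$ variables. Split the clauses into $b$ groups with at most $\nu/b+3$ occurrences each. Let $O_{gh}$ be the set of occurrences whose variable is in group $g$ and whose clause is in group $h$.

Reserve a block $I_{gh}$ of bit positions whose size is the least multiple of $b$ that is at least $3|O_{gh}|+\nu/b^2$. The total number of positions is $M\le5\nu$. Cut the blocks into $\ell=M/b$ chunks of $b$ positions.

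Each chunk $j$ has two *layers* of facts, $u(j,x)$ and $v(j,x)$ for $x\in\{0,1\}^b$, all of probability $1/2$. Strings $y,y'\in\{0,1\}^M$ with chunks $y_j,y'_j$ define the set
$$T(y,y')=\{u(j,y_j),\,v(j,y'_j):1\le j\le\ell\}.$$

*The choice of $k$.* Let $n_1,\dots,n_{2\ell}$ be the numbers of true facts in the layers. Given these sizes, each $T(y,y')$ is true with probability $\Phi/k$, where
$$\Phi=k\prod_i (n_i/R).$$
Put $V=\mathbb E\sqrt\Phi$ and $V_0=\mathbb E\min(1,\Phi)$. By the union bound, any $k$ sets $T(y,y')$ have probability at most $V_0$ together.

Let $Q$ be the distribution of the sizes reweighted by $\sqrt\Phi/V$. It does not depend on $k$. Under $Q$ the sizes are independent, and each is reweighted by $\sqrt{n_i/R}/\mu$, where $\mu=\mathbb E\sqrt{n_i/R}\ge1/2$. Since $\sqrt x\ln(1/x)\le2/e$ on $(0,1]$, the number $\lambda=\mathbb E_Q\ln(R/n_i)$ lies in $[0,2]$. Choose a positive integer $k$ with $|\ln k-2\ell\lambda|\le1$. Then $k\le e^{4\ell+1}$.

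Under $Q$, the mean of $\ln\Phi$ lies in $[-1,1]$. Each $\ln(R/n_i)$ lies in $[0,b]$, so the variance of $\ln\Phi$ is at most $Mb/2$. Chebyshev's inequality gives $|\ln\Phi|\le1+\sqrt{Mb}$ with probability at least $1/2$. For large $\nu$ it follows that
$$V_0=V\,\mathbb E_Q\,e^{-|\ln\Phi|/2}\ \ge\ 12\,V\exp(-\nu^{0.55}). \tag{3}$$

*The network.* Draw $k$ independent uniform *seeds* $(z,z')\in\{0,1\}^M\times\{0,1\}^M$. A seed is *usable* if its Hamming distance satisfies $\mathrm{dist}(z,z')\ge M/2$, and $z,z'$ agree in at least $|O_{gh}|$ positions of every block $I_{gh}$. The first condition has probability at least $1/2$. The second fails with probability at most $b^2\exp(-\nu/(18b^2))$. Thus a seed is usable with probability at least $1/3$.

For a usable seed, assign the occurrences in $O_{gh}$ to the first agreeing positions of $I_{gh}$. For $\alpha\in\{0,1\}^\nu$, let $\bar\alpha\in\{0,1\}^M$ have the bits of $\alpha$ in the assigned positions and zeros elsewhere. Call $(\alpha,\beta)$ *admissible* if

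- $\alpha$ lists the truth values of the occurrences under some assignment,
- $\beta$ gives the value one to at least one occurrence in every clause, and
- $G\alpha=G\beta$.

The minimal proofs will be the sets $T(z\oplus\bar\alpha,z'\oplus\bar\beta)$, for usable seeds and admissible pairs.

To realize them, create a node for each usable seed, each stage $0,\dots,2b$ and each binary vector indexed by the rows of $G$. Step $g\le b$ chooses values for the variables of group $g$. This fixes $z\oplus\bar\alpha$ on all blocks $I_{gh}$. The step is a chain that carries the corresponding $u$-facts and adds the contribution of this group to $G\alpha$ to the vector. Similarly, step $b+h$ chooses $\beta$ on clause group $h$, subject to its clauses. It carries the corresponding $v$-facts and adds the contribution to $G\beta$.

Merge the nodes with vector zero at stage $0$ into the source, and those with vector zero at stage $2b$ into the target. Every path from source to target takes one fact from each layer. For a constant $c_1$, both $N$ and the construction time are at most $2^{c_1\nu/\log\nu}$.

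*Satisfiable formulas.* Let $\alpha$ come from a satisfying assignment, so that $(\alpha,\alpha)$ is admissible. Let $T_i=T(z\oplus\bar\alpha,z'\oplus\bar\alpha)$ if the $i$th seed $(z,z')$ is usable, and $T_i=T(z,z')$ otherwise. Usability and $\bar\alpha$ depend only on $z\oplus z'$. Hence the $T_i$ are independent and uniform among all sets $T(y,y')$.

In any fixed world, a uniform set $T(y,y')$ is true with probability $\Phi/k$. Therefore, whatever the $i$th seed is, the expected added probability of $T_i$ over $T_1,\dots,T_{i-1}$ equals $\mathbb E[(\Phi/k)(1-\Phi/k)^{i-1}]$. The sum of these added probabilities over the usable seeds is at most $p^*$. Averaging over the seeds gives
$$\mathbb E\,p^*\ge\tfrac13\,\mathbb E\big[1-(1-\Phi/k)^k\big]\ge V_0/6 .$$
Since always $p^*\le V_0$, we have $p^*\ge V_0/12$ with probability at least $1/12$. In that case (3) gives
$$p^*\ge V\exp(-\nu^{0.55}). \tag{4}$$

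*Unsatisfiable formulas.* Now $\alpha\ne\beta$ for every admissible pair, so $\mathrm{dist}(\alpha,\beta)\ge d$ by the choice of $G$. Occurrences were placed where $z$ and $z'$ agree. Hence every minimal proof $T(y,y')$ satisfies $\mathrm{dist}(y,y')\ge M/2+d$.

Call a layer *full* if all its facts are true. Condition on layer sizes that are all positive and for which at most $d/b$ layers are full. Let $\chi(x)=((-1)^{x_1},\dots,(-1)^{x_b})$. To a layer that is not full, attach $-(R-1)$ times the average of $\chi(x)$ over its false facts. To a full layer, attach the zero vector.

These vectors are independent and have mean zero. If we also condition on the fact indexed by $x$ being true in a layer that is not full, its vector has mean $\chi(x)$, because the other values of $\chi$ sum to $-\chi(x)$.

Let $\xi_j,\xi'_j$ be the vectors of the two layers of chunk $j$, and put $\Psi=-\sum_j\langle\xi_j,\xi'_j\rangle$. Then $\Psi$ has mean zero. Given that a minimal proof $T(y,y')$ is true, its mean is at least
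$$2\,\mathrm{dist}(y,y')-M-b\cdot(d/b)\ \ge\ d .$$
In both situations $\Psi$ is a sum of $\ell$ independent terms in $[-bR^2,bR^2]$. By Hoeffding's inequality, $\Pr[\Psi\ge d/2]$ and $\Pr[\Psi<d/2\mid T(y,y')\subseteq W]$ are both at most
$$\exp\Big(-\frac{d^2}{8\ell b^2R^4}\Big)\le\tau:=\exp(-\nu^{0.7}).$$
So any $k$ proofs have conditional probability at most $\tau+\tau\Phi$. This probability is also at most $\min(1,\Phi)$. The geometric mean of the two bounds is at most $\sqrt{2\tau\Phi}$.

For all other layer sizes we use the bound $\sqrt\Phi$, which is zero if some size is zero. Under $Q$ a layer is full with probability at most $2^{1-R}$. More than $d/b$ layers are therefore full with $Q$-probability at most $(2\ell\,2^{1-R})^{d/b}\le e^{-d/b}$. Averaging over the sizes gives
$$p^*\le V\big(\sqrt{2\tau}+e^{-d/b}\big)\le V\exp(-\nu^{0.65}). \tag{5}$$

*Deciding the formula.* Run the supposed algorithm and check that it returns at most $k$ proofs. Estimate their probability within a factor two, which takes randomized polynomial time (Karp et al. 1989). Accept if the estimate exceeds $V\exp(-\nu^{0.6})$, where $V=\sqrt k\,\mu^{2\ell}$ is easily approximated.

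Since $\ln N\le\nu$, (4) and (5) show that a constant number of repetitions, accepting if any run accepts, decides the formula with bounded error. The total time is $O(2^{cc_1\nu})+2^{o(\nu)}$. This contradicts the hypothesis if $c<c_0/c_1$. □

### 4.3 Quality and running time of k-shortlist

We return to the assumptions and parameters of Sect. 3. The first lemma shows that $\mathcal Z(C,A)$ contains the deletions that we need.

**Definition 2** The pair $(C,A)$ *frames* a set $T$ if $|A|\le L^2$, $w(C\triangle T)\le14\Lambda$, and $w(X)\ge w(T)-\Lambda$ for all $X\in A$. Here $\triangle$ denotes symmetric difference.

**Lemma 2** *Suppose that $(C,A)$ frames $T$.*

*(a) If $g_A(T)\le1-\varepsilon$, then $C\setminus T\in\mathcal Z(C,A)$.*

*(b) If $g_A(T)>1-\varepsilon$, then some $Z\in\mathcal Z(C,A)$ with $Z\subseteq C\setminus T$ satisfies $g_A((C\cup T)\setminus Z)>1-\varepsilon$.*

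*Proof* Put $U=C\cup T$, and note that $|C\setminus T|\le r$. We claim that every $Z\subseteq C\setminus T$ with $g_A(U\setminus Z)\le1-\varepsilon$ is covered by at most $t$ sets $C\setminus X$, with $X\in A$ near $C$, and at most $s$ further facts.

If $X\in A$ is not near $C$, then $w(U\setminus X)\ge20\Lambda$. Also $w(U)\le w(T)+14\Lambda$. Hence
$$w(X\setminus U)=w(X)-w(U)+w(U\setminus X)\ge5\Lambda .$$
The probability that $W\cup U$ contains some such $X$ is at most $L^2L^{-5}\le\varepsilon/2$. So with probability at least $\varepsilon/2$, the set $W\cup(U\setminus Z)$ contains a member $X$ of $A$ near $C$. When this happens, $Z\setminus W\subseteq C\setminus X$.

Let $K\subseteq Z$ with $|K|>s$. Each fact is false with probability at least $\gamma$, so Chernoff's bound gives
$$\Pr\big[\,|K\setminus W|<\gamma|K|/2\,\big]\le e^{-\gamma s/8}\le\varepsilon/4 .$$
Some world therefore has both a near member $X$ as above and $|K\setminus W|\ge\gamma|K|/2$. For this $X$, the set $C\setminus X$ covers at least a fraction $\gamma/2$ of $K$. Start with $K=Z$ and remove covered facts as long as $|K|>s$. This ends within $t$ steps, since $re^{-\gamma t/2}\le1$. The claim follows.

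Part (a) is the claim for $Z=C\setminus T$. For (b), start with $Z=\emptyset$ and add the facts of $C\setminus T$ one at a time, stopping as soon as $g_A(U\setminus Z)>1-\varepsilon$. The resulting set is empty, or it has one fact more than a set to which the claim applies. □

Next we show that a sprinkle changes $g_A$ only by a small *relative* amount, even when $g_A$ is small.

**Lemma 3** *Let $|A|\le L^2$ and $g_A(S)\ge1/L$. With probability at least $1/2$, a sprinkle $B$ satisfies $g_A(S\cup B)\ge(1-\varepsilon)g_A(S)$.*

*Proof* After deleting the facts of $S$ from all members of $A$, we may assume that $S=\emptyset$. Put $g=g_A(\emptyset)$, and say that a set *succeeds* if it contains a member of $A$. Then
$$g-\mathbb E\,g_A(B)=\Pr[W\text{ fails and }W\cup B\text{ succeeds}].$$
Each fact lies in $W\cup B$ with probability at most $1-\gamma/2$. Members with more than $r$ facts thus contribute at most $L^2e^{-\gamma r/2}\le L^{-8}$. Let $\mathcal E$ be the event that $W$ fails and $W\cup B$ contains a member with at most $r$ facts.

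Generate $W$ as a union $W_0\cup B_1\cup\dots\cup B_m$ of independent sets. The $B_i$ are sprinkles, and $W_0$ contains each $f$ independently with the probability $p'_f$ defined by
$$1-p_f=(1-p'_f)(1-\delta p_f)^m.$$
This is a valid probability because $(1-\delta p_f)^m\ge1-m\delta p_f\ge1-p_f$. The union bound gives $p'_f\ge(1-m\delta)p_f=(1-\frac1{2r})p_f$.

Condition on a pair $(W,B)$ in $\mathcal E$, and fix a member $X\subseteq W\cup B$ with $|X|\le r$. Each fact of $X\cap W$ is missing from $W_0$ with probability at most $1/(2r)$. Hence $X\subseteq W_0\cup B$ with probability at least $1/2$, and
$$\Pr[\mathcal E]\le2\Pr[W\text{ fails and }W_0\cup B\text{ succeeds}].$$

Let $\varphi=\Pr[W_0\cup B\text{ succeeds}\mid W_0]$. Given $W_0$, the two events on the right are independent. Moreover, $W$ fails with conditional probability at most $(1-\varphi)^m$, because every $W_0\cup B_i$ must fail. Separating the cases $\varphi\le\varepsilon/8$ and $\varphi>\varepsilon/8$ gives
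$$\Pr[\mathcal E]\le2\,\mathbb E\big[\varphi\Pr[W\text{ fails}\mid W_0]\big]\le\varepsilon g/4+2e^{-\varepsilon m/8}\le\varepsilon g/4+2L^{-8}.$$
Since $\varepsilon g\ge L^{-2}$, the nonnegative variable $g-g_A(B)$ has mean at most $\varepsilon g/4+3L^{-8}\le\varepsilon g/2$. Markov's inequality completes the proof. □

**Lemma 4** *Let $T$ be the support of a repetition-free derivation of $a$. Let $w(T\setminus C)\le14\Lambda$, $Z\subseteq C\setminus T$ and $S=(C\cup T)\setminus Z$. Let $A$ be any family with $|A|\le L^2$ and $g_A(S)\ge1/L$. With probability at least $\rho$, the call $\mathrm{Best}(a,(C\setminus Z)\cup B)$ returns a proof $X$ with*
$$p(X)\ge p(T)\quad\text{and}\quad g_A(X)\ge(1-\varepsilon)g_A(S).$$

*Proof* The event $T\setminus C\subseteq B$ has probability at least $\delta^rL^{-14}$ and depends only on $B\cap S$. The event in Lemma 3 depends only on $B\setminus S$. Both occur with probability at least $\rho$. In that case $(C\setminus Z)\cup B=S\cup B\supseteq T$. Now apply Lemma 1 and the monotonicity of $g_A$. □

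**Theorem 3** *Let the program be repetition-free for $q$, let $p_f\le1-\gamma$ for all $f\in F$, and let $0<\varepsilon\le1/10$. With probability at least $2/3$:*

1. *the list $\mathcal L$ returned by k-shortlist contains a family of at most $k$ proofs of probability at least $(1-6\varepsilon)p^*$;*
2. *greedy selection from $\mathcal L$, with added probabilities estimated by sampling, finds at most $k$ proofs of probability at least $(1-1/e-6\varepsilon)p^*$.*

*The total running time is $n^{O(\gamma^{-1}\log(1/\varepsilon))}(r/\varepsilon)^{O(r)}$, where $r=O(\gamma^{-1}\log(k/\varepsilon))$. For fixed $\gamma$ and $\varepsilon$ this is $n^{O(1)}k^{O(\log\log k)}$.*

*Proof* Fix an optimal solution $T_1,\dots,T_k$ of minimal proofs, with repetitions if necessary. Let $p_{\max}\le p^*$ be the largest probability of a single proof of $q$. We will show that, with probability at least $4/5$, the list has the following exchange property.

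> (E) For every $j$ and every family $A$ of at most $k$ proofs of $q$, some $X\in\mathcal L$ satisfies $\Delta_A(X)\ge(1-5\varepsilon)\Delta_A(T_j)-p_{\max}/L$.

The list is not empty, so the inequality is trivial unless $p(T_j)\ge p_{\max}/L$ and $g_A(T_j)\ge1/L$. We consider only such $j$ and $A$.

*Pieces.* Fix a repetition-free derivation with support $T_j$. A *piece* of $T_j$ is a pair $(a,T)$, where $a$ labels a node of this derivation and $T$ is the support of its subtree. By acyclicity, nodes with the same label are not nested, so their supports are disjoint. Hence $T_j$ has at most $n(n+1)$ distinct pieces.

For any proof $X$ of $a$, the set $(T_j\setminus T)\cup X$ proves $q$. Thus $p(T_j\setminus T)\,p(X)\le p_{\max}\le L\,p(T_j)$, which gives
$$w(X)\ge w(T)-\Lambda . \tag{6}$$

Call the piece *covered* if the final pool satisfies $g_{A_a}(T)\le1-\varepsilon$. Pieces $(f,\{f\})$ are covered. For a covered piece, the union bound gives $\sum_{X\in A_a}p(X\setminus T)\ge\varepsilon$. So some $X\in A_a$ has $w(X\setminus T)\le3\Lambda$. By (6), $w(T\setminus X)=w(T)-w(X)+w(X\setminus T)\le4\Lambda$, and therefore
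$$w(X\triangle T)\le7\Lambda . \tag{7}$$

For now, assume that all estimates in Algorithm 1 are accurate. Assume also that whenever we invoke Lemma 4 below, at least one of the $H$ calls succeeds.

*Case 1: the piece $(q,T_j)$ is covered.* By (6) and (7), there is a $C\in A_q$ such that $(C,A_q)$ frames $T_j$. By Lemma 2(a), step 3 of the algorithm tries $Z=C\setminus T_j$. Apply Lemma 4 with this $Z$, so that $S=T_j$, and with the family $A$ from (E). It gives an $X\in\mathcal L$ with $\Delta_A(X)\ge(1-\varepsilon)\Delta_A(T_j)$.

*Case 2: the piece $(q,T_j)$ is not covered.* Descend in the derivation to an uncovered piece $(a,T)$ all of whose children are covered. The atom $a$ is derived. Applying (7) to the at most two children shows that $a$ has an anchor $C$ with $w(C\triangle T)\le14\Lambda$.

Consider any round for $a$, with current pool $A'\subseteq A_a$. By (6), $(C,A')$ frames $T$. Also $g_{A'}(T)\ge g_{A_a}(T)>1-\varepsilon$. By Lemmas 2(b) and 4, the round finds a proof $X$ with $p(X)\ge p(T)$ and $g_{A'}(X)\ge1-2\varepsilon$. Its estimate is at least $1-3\varepsilon$. So the round does add a proof, and the added probability of that proof is at least $(1-4\varepsilon)p(T)$. All $L^2$ rounds are therefore completed, and
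$$\mathrm P(A_a)\ge(1-4\varepsilon)L^2p(T).$$

Let $\hat A=\{X\cup Y_a:X\in A_a\}\subseteq\mathcal L$. Lemma 1, applied with $a$ as a certain fact, gives $p(Y_a)\ge p(T_j\setminus T)$. Hence
$$\mathrm P(\hat A)=p(Y_a)\big(1-g_{A_a}(Y_a)\big)\ge p(Y_a)\,\mathrm P(A_a)\ge(1-4\varepsilon)L^2p(T_j).$$
The family $A$ from (E) satisfies $\mathrm P(A)\le k\,p_{\max}\le\varepsilon L^2p(T_j)$. Consequently
$$\sum_{X\in\hat A}\Delta_A(X)\ge\mathrm P(\hat A)-\mathrm P(A)\ge(1-5\varepsilon)L^2p(T_j).$$
Since $|\hat A|\le L^2$, some $X\in\hat A$ has $\Delta_A(X)\ge(1-5\varepsilon)p(T_j)\ge(1-5\varepsilon)\Delta_A(T_j)$.

*Failure probability.* We need Lemma 4 in two kinds of situation. The first is a piece $(a,T)$ and a round for $a$ in which $g_{A'}(T)>1-\varepsilon$ and $(C,A')$ frames $T$ for some anchor $C$. The second is a pair $(j,A)$ in Case 1. There are at most $kn(n+1)L^2+k2^{(n+1)k}$ such situations.

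Whether a situation arises, and the choice of $C$ and $Z$ for it, are determined before its sprinkles are drawn. Each therefore fails with probability at most $(1-\rho)^H\le e^{-10(n+1)L}$, and the total is below $1/10$. By Hoeffding's inequality, all estimates are accurate with probability at least $9/10$ if each uses $O(\varepsilon^{-2})$ samples times the logarithm of the number of estimates. This establishes (E).

*Part 1.* Use (E) to replace $T_1,\dots,T_k$ in turn by members $X_1,\dots,X_k$ of $\mathcal L$. In step $j$, take $A=\{X_1,\dots,X_{j-1},T_{j+1},\dots,T_k\}$. Added probabilities cannot increase when the family grows, so this step loses at most
$$5\varepsilon\,\Delta_{\{T_{j+1},\dots,T_k\}}(T_j)+p_{\max}/L .$$
The added probabilities in this expression sum over $j$ to $p^*$, and $k\,p_{\max}/L\le\varepsilon p^*$. The total loss is at most $6\varepsilon p^*$.

*Part 2.* In each greedy step, estimate $g_A(X)$ within $1/L$ for all $X\in\mathcal L$, with total failure probability at most $1/10$. By (1), the selected proof is within $2\varepsilon p^*/k$ of the best added probability in the list.

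We now use the standard argument for submodular functions (Nemhauser et al. 1978). Let $p'$ be the probability of the family from Part 1. One of its members has added probability at least $(p'-\mathrm P(A))/k$. So each step turns the gap $x=p'-\mathrm P(A)$ into at most $(1-1/k)x+2\varepsilon p^*/k$. After $k$ steps,
$$\mathrm P(A)\ge(1-1/e)(1-6\varepsilon)p^*-2\varepsilon p^*\ge(1-1/e-6\varepsilon)p^* .$$

*Running time.* There are at most $nL^2$ rounds, each with at most $nL^4$ anchors. Each search makes at most $H$ times (2) calls to $\mathrm{Best}$. We have $L\le e^r$, $t\ln L=O(r\ln r)$ and $1/\delta=O(r^2/\varepsilon)$. The product of these factors is therefore $n^{O(s)}(r/\varepsilon)^{O(r)}$. All remaining work is polynomial in this quantity. □

## 5 Conclusions

For repetition-free programs with probabilities bounded away from one, the guarantee of k-optimal can be obtained, up to any fixed $\varepsilon$, in randomized time $n^{O(1)}k^{O(\log\log k)}$. The selection needs only most-probable-proof computations and sampled worlds, and it builds no decision diagrams. The shortlist itself is almost lossless, so any better method for selecting among explicit proofs can be applied to it.

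Under the randomized exponential time hypothesis, the order of the exponent $\log\log k$ cannot be improved on this class, even for an arbitrarily small constant factor. Without the bound on the probabilities, every constant factor is NP-hard.

The results are theoretical. The constants in k-shortlist are large, and we have not evaluated it experimentally. Like the guarantee of k-optimal, ours compares with the best $k$ proofs and not with the full success probability. Both lower bounds let several links share a fact. For networks in which every edge has its own fact, it remains open whether a constant factor can be reached in time polynomial in both $n$ and $k$. Programs with negation are also left for future work.
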